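\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Law}{Law}
\renewcommand{\epsilon}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Lipschitz restoration of the convex order]{Existence and non-existence of Lipschitz restorations of the convex order beyond the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

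\begin{abstract}
A restoration of the convex order turns every pair of probability measures into an ordered pair and leaves ordered pairs unchanged. On the line, the Wasserstein projections give restorations which are Lipschitz for every Wasserstein distance $\W_p$. We prove that in dimension $d\ge2$ and for $1<p<\infty$, $p\ne2$, no restoration at all is Lipschitz, even if it may modify both measures. The best scale-invariant H\"older exponent with respect to the first measure is $\min(p/2,2/p)$. For $p=1$, on the contrary, we construct a Lipschitz restoration in every dimension. The negative result follows from a universality theorem: every polyhedron of $\ell_p^n$ is realised, together with its metric, by the convex order in the plane. The same construction reduces linear programming to the comparison of two planar measures.
\end{abstract}

\maketitle

\section{Introduction and main result}

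Two probability measures in the convex order usually cease to be ordered once they are sampled or discretised. To repair this, Alfonsi, Corbetta and Jourdain \cite{ACJ} proposed, for $p\in[1,\infty)$, the Wasserstein projections
\[
\mathcal I_p(\mu,\nu)\in\arg\min\{\W_p(\mu,\eta):\eta\le_c\nu\},\qquad
\mathcal J_p(\mu,\nu)\in\arg\min\{\W_p(\eta,\nu):\mu\le_c\eta\}.
\]
Here $\W_p$ is the Wasserstein distance on the set $\mathcal P_p(\R^d)$ of probability measures with finite $p$-th moment, and $\mu\le_c\nu$ stands for $\int\phi\,d\mu\le\int\phi\,d\nu$ for every convex $\phi\colon\R^d\to\R$. Jourdain, Margheriti and Pammer \cite{JMP} proved that for $d=1$ both projections (suitably selected if $p=1$) are Lipschitz in $(\mu,\nu)$ for every $p$. They showed that the minimum and maximum in the convex order, which repair the order too, are not Lipschitz, and they asked what happens for $d>1$.

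We study this question for all methods of repair at once. Call a map
\[
\mathcal R\colon\mathcal P_p(\R^d)\times\mathcal P_p(\R^d)\to\{(\alpha,\beta)\in\mathcal P_p(\R^d)\times\mathcal P_p(\R^d):\alpha\le_c\beta\}
\]
a \emph{restoration} if $\mathcal R(\mu,\nu)=(\mu,\nu)$ whenever $\mu\le_c\nu$. Thus $(\mathcal I_p(\mu,\nu),\nu)$ and $(\mu,\mathcal J_p(\mu,\nu))$ are restorations, but a restoration may change both measures and need not minimise anything. Pairs are compared by means of
\[
\D_p\big((\mu,\nu),(\mu',\nu')\big):=\W_p(\mu,\mu')+\W_p(\nu,\nu').
\]
The lack of order is measured by $\V_p(\mu,\nu):=\min_{\eta\le_c\nu}\W_p(\mu,\eta)$. In order to state H\"older estimates which are invariant under dilations, we set
\[
\omega_\theta(s,v):=s^\theta(s+v)^{1-\theta},\qquad s,v\ge0,\quad\theta\in(0,1].
\]
Note that $\omega_1(s,v)=\omega_\theta(s,0)=s$, and that $\omega_\theta$ is non-increasing in $\theta$.

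\begin{theorem}[Lipschitz restorations]\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] For $p=1$ there is a Lipschitz restoration. It has the form $(\mu,\nu)\mapsto(\mu,\K(\mu,\nu))$, with $\K$ given by \eqref{eq:K} below, and
\begin{equation}\label{eq:KLip}
\W_1\big(\K(\mu,\nu),\K(\mu',\nu')\big)\le112\sqrt d\,\big(\W_1(\mu,\mu')+\W_1(\nu,\nu')\big).
\end{equation}
\item[(ii)] For $p\in(1,\infty)\setminus\{2\}$ there is no Lipschitz restoration. More precisely, let $p\in(1,\infty)$ and $\theta\in(0,1]$. There exist a restoration $\mathcal R$ and a constant $L$ such that, for all $\mu,\mu',\nu\in\mathcal P_p(\R^d)$,
\begin{equation}\label{eq:holder}
\D_p\big(\mathcal R(\mu,\nu),\mathcal R(\mu',\nu)\big)\le L\,\omega_\theta\big(\W_p(\mu,\mu'),\V_p(\mu,\nu)\big),
\end{equation}
if and only if $\theta\le\theta_p:=\min(p/2,2/p)$.
\end{enumerate}
\end{theorem}

In particular, for $p\notin\{1,2\}$ the theorem of \cite{JMP} does not extend to the plane, whether for $\mathcal I_p$, for a selection of $\mathcal J_p$, or for any substitute. The exponent $\theta_p$ is attained by $\mathcal I_p$, so that no method improves on the projection in this respect. The obstruction is quantitative and concerns discrete measures. The proof shows that a restoration which is $L$-Lipschitz on pairs of measures with at most $N$ atoms, all in the unit disc, satisfies
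\begin{equation}\label{eq:atoms}
L\ge c_p\,N^{\frac12\left|\frac1p-\frac12\right|}.
\end{equation}
Throughout, $c_p$ and $C_p$ are positive constants depending only on $p$, and $q:=p/(p-1)$.

\subsection{Discussion on earlier stability results and related problems}
The minimum defining $\V_p$ is attained, and the minimiser is unique when $p>1$ \cite[Theorem 2.1]{ACJ}. Its value is Lipschitz in every dimension and for every $p\ge1$, see \cite{KKRW} and \cite[(0.8)]{AJ}:
\begin{equation}\label{eq:VLip}
|\V_p(\mu,\nu)-\V_p(\mu',\nu')|\le\W_p(\mu,\mu')+\W_p(\nu,\nu').
\end{equation}
For the projections themselves, Lipschitz estimates hold when one of the two pairs is ordered \cite[Propositions 3.1 and 4.3]{ACJ}. Further quantitative results for $d\ge2$ concern $p=2$. Alfonsi and Jourdain \cite{AJ}, and independently Kim, Kim and Natale \cite{KKN}, proved that $\mathcal I_2$ is non-expansive in $\mu$ and $\frac12$-H\"older in $\nu$; see also \cite{DFN}. The estimate of \cite[Proposition 2.9]{AJ} yields a modulus of the form $\omega_{1/2}$, which motivates \eqref{eq:holder}. H\"older estimates for $\mathcal J_2$ at regular measures are given in \cite{KKN}, and a projection for the Zolotarev distance is studied in \cite{Bol}.

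For $p=2$, Theorem \ref{thm:main} only recovers the known Lipschitz dependence on $\mu$, and we make no claim about the dependence on $\nu$. For $p=1$, we do not decide whether a Lipschitz restoration can keep $\nu$ fixed instead of $\mu$.

Two ingredients of the proof of (ii) come from Banach space geometry, and we claim no novelty for them. Lemma \ref{lem:proj} is the H\"older continuity of metric projections in $L^p$ \cite{Bj}, combined with the lifting to random variables used in \cite{AJ,KKN}. Proposition \ref{prop:hadamard} is a H\"older variant of Lindenstrauss's linearisation of retractions \cite{Li}, applied to Sobczyk's badly complemented subspaces \cite{So}; the same exponents govern the extension of H\"older maps \cite{Na}. What is new is that this high-dimensional geometry is present in the convex order on $\R^2$.

\subsection{Wasserstein projection in the plane}
Write $\|\cdot\|_p$ for the $\ell_p$-norm on $\R^n$, and $\dist_p$ for the corresponding distance to a set.

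\begin{theorem}[Universality]\label{thm:univ}
Let $p\in(1,\infty)$, $\epsilon\in(0,1)$, and let $P\subset\R^n$ be a non-empty polyhedron defined by $m\ge1$ linear inequalities. There exist $h>0$, probability measures $\nu$ and $\mu_x$, $\|x\|_p\le1/\epsilon$, on $\R^2$ with $O(n(n+m))$ atoms each, and a map $\Gamma\colon\mathcal P_p(\R^2)\times\mathcal P_p(\R^2)\to\R^n$ with the following properties. Here $\mathcal U$ is the closed $\D_p$-ball with centre $(\mu_0,\nu)$ and radius $h/\epsilon$.
\begin{enumerate}
\item[(a)] $\W_p(\mu_x,\mu_{x'})=h\|x-x'\|_p$, and $\mu_x\le_c\nu$ if and only if $x\in P$.
\item[(b)] $\Gamma(\mu_x,\nu)=x$, and $\Gamma$ is $\frac{1+\epsilon}h$-Lipschitz from $(\mathcal U,\D_p)$ to $(\R^n,\|\cdot\|_p)$.
\item[(c)] $\dist_p(\Gamma(\alpha,\beta),P)\le\epsilon$ for all $(\alpha,\beta)\in\mathcal U$ with $\alpha\le_c\beta$.
\end{enumerate}
\end{theorem}

The constant in the number of atoms is absolute. Property (a) embeds $P$ into the set of ordered pairs. Properties (b) and (c) say that nothing is gained by leaving the embedded family, be it by splitting atoms or by moving $\nu$. As a first consequence, every polyhedral nearest point map is a limit of planar Wasserstein projections.

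\begin{corollary}\label{cor:proj}
Fix $P$ and $x\in\R^n$, and let $x^*$ be the point of $P$ nearest to $x$ for $\|\cdot\|_p$. For the objects of Theorem \ref{thm:univ},
\[
\lim_{\epsilon\to0}h^{-1}\,\W_p\big(\mathcal I_p(\mu_x,\nu),\mu_{x^*}\big)=0.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:proj}]
For small $\epsilon$, property (a) gives $\V_p(\mu_x,\nu)\le h\dist_p(x,P)$, so that $(\mathcal I_p(\mu_x,\nu),\nu)\in\mathcal U$. Then (b) and (c) give $\dist_p(x,P)\le\epsilon+(1+\epsilon)\V_p(\mu_x,\nu)/h$. Let $Y\sim\mathcal I_p(\mu_x,\nu)$ and $Y'\sim\mu_{x^*}$ both be optimally coupled with $X\sim\mu_x$. The law of $\frac12(Y+Y')$ is dominated by $\nu$. Hence the $L^p$-norms of $(X-Y)/h$, of $(X-Y')/h$ and of their midpoint all tend to $\dist_p(x,P)$. Uniform convexity of $L^p$ concludes the proof.
\end{proof}

On the line, sorting and summing suffice to compare two discrete measures. In higher dimension one-dimensional tests fail, and Strassen's theorem leads to a linear program, see \cite{Gu} for a recent account. Our construction also gives the converse reduction.

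\begin{proposition}\label{prop:LP}
Given $B\in\mathbb Z^{m\times k}$ and $b\in\mathbb Z^m$, one can compute two probability measures $\mu,\nu$ on $\R^2$ with $O(mk)$ atoms such that $\mu\le_c\nu$ if and only if $By\le b$ has a solution $y\in\R^k$. The computation takes $O(mk)$ arithmetic operations and comparisons, on rational numbers of polynomial length.
\end{proposition}

The construction uses the rigidity of piecewise affine convex functions of two variables, which goes back to Johansen \cite{Jo}. Its measures are almost carried by a line, as in the instability example of Br\"uckerhoff and Juillet \cite{BJ}. Linear systems have been encoded in planar frameworks, for a different purpose, by Kyng and Zhang \cite{KZ}.

\subsection{On the Wasserstein distance with index one}
Let $\mu,\nu\in\mathcal P_1(\R^d)$. Denote by $m_\mu$ the barycentre of $\mu$, and by $\bar\mu,\bar\nu$ the centred translates of $\mu,\nu$. Let $X\sim\bar\mu$ and $Y\sim\bar\nu$, and let $g$ be the quantile function of $|X|+2\E|Y|$. Since $\delta_0\le_c\bar\nu$, we have $\V_1(\bar\mu,\bar\nu)\le\E|X|\le\int_0^1g$. We may therefore choose $u_0\in[0,1]$ and define $S$ by
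\begin{equation}\label{eq:S}
\int_{u_0}^1g(u)\,du=\V_1(\bar\mu,\bar\nu),\qquad S:=g\,\mathbf 1_{(u_0,1)}.
\end{equation}
Up to a null set, $S$ does not depend on the choice of $u_0$. We set
\begin{equation}\label{eq:K}
\K(\mu,\nu):=\Law\big(m_\mu+Y+11\,S(U)\,G\big),
\end{equation}
where $U$ is uniform on $(0,1)$, $G$ is a standard Gaussian vector of $\R^d$, and $Y,U,G$ are independent. Applying \eqref{eq:KLip} with $\mu'=\mathcal I_1(\mu,\nu)$ and $\nu'=\nu$ gives $\W_1(\K(\mu,\nu),\nu)\le112\sqrt d\,\V_1(\mu,\nu)$. The repair proceeds by rare but large jumps, which explains why it is specific to $p=1$.

\begin{example}
Let $z$ be a unit vector, $t>0$, $\mu=\frac12(\delta_{-(1+t)z}+\delta_{(1+t)z})$ and $\nu=\frac12(\delta_{-z}+\delta_z)$. Then $\V_1(\mu,\nu)=t$ and $g\equiv3+t$, so that
\[
\K(\mu,\nu)=\tfrac3{3+t}\,\nu+\tfrac t{3+t}\,\nu*\mathcal N\big(0,121(3+t)^2I_d\big).
\]
As $t\to0$, the distance $\W_p(\K(\mu,\nu),\nu)$ is of order $t^{1/p}$, whereas $\W_p(\mu,\nu)=t$.\hfill$\Diamond$
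\end{example}

\section{Proof of Theorem \ref{thm:main}}

Besides Theorem \ref{thm:univ}, which is established in Section \ref{sec:univ}, we need three auxiliary results. They are proved at the end of this section.

\begin{lemma}\label{lem:K}
For all $\mu,\nu\in\mathcal P_1(\R^d)$ we have $\mu\le_c\K(\mu,\nu)$.
\end{lemma}

\begin{lemma}\label{lem:proj}
For $p\in(1,\infty)$ and $\mu,\mu',\nu\in\mathcal P_p(\R^d)$,
\[
\W_p\big(\mathcal I_p(\mu,\nu),\mathcal I_p(\mu',\nu)\big)\le C_p\,\omega_{\theta_p}\big(\W_p(\mu,\mu'),\V_p(\mu,\nu)\big).
\]
\end{lemma}

When $n\ge2$ is a power of two, let $O$ be the $n\times n$ tensor power of $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. This matrix is symmetric and orthogonal, with trace zero and entries $\pm n^{-1/2}$. Hence $F_n:=\{x\in\R^n:Ox=x\}$ has dimension $n/2$.

\begin{proposition}\label{prop:hadamard}
Let $p\in(1,\infty)$ and $\theta\in(0,1]$. If $r\colon\R^n\to F_n$ is the identity on $F_n$ and
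\begin{equation}\label{eq:r}
\|r(x)-r(x')\|_p\le L\,\omega_\theta\big(\|x-x'\|_p,\dist_p(x,F_n)\big),\qquad x,x'\in\R^n,
\end{equation}
then $L\ge c_p\,n^{(\theta-\theta_p)/\min(p,2)}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part} (i). If $\mu\le_c\nu$, then $m_\mu=m_\nu$ and $S=0$ almost everywhere, so $\K(\mu,\nu)=\nu$. By Lemma \ref{lem:K} we thus have a restoration.

Set $a:=\W_1(\mu,\mu')$ and $b:=\W_1(\nu,\nu')$, and mark with a prime the objects attached to $(\mu',\nu')$. We have $|m_\mu-m_{\mu'}|\le a$, $\W_1(\bar\mu,\bar\mu')\le2a$ and $\W_1(\bar\nu,\bar\nu')\le2b$. Hence $\int_0^1|g-g'|\le2a+4b$. By symmetry we may assume $u_0\le u_0'$. Then \eqref{eq:S} gives
\[
\int_{u_0}^{u_0'}g=\V_1(\bar\mu,\bar\nu)-\V_1(\bar\mu',\bar\nu')+\int_{u_0'}^1(g'-g).
\]
Together with \eqref{eq:VLip}, this yields
\[
\int_0^1|S-S'|=\int_{u_0}^{u_0'}g+\int_{u_0'}^1|g-g'|\le(2a+2b)+2(2a+4b)=6a+10b.
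\]
In \eqref{eq:K}, couple $Y$ and $Y'$ optimally and use the same $U$ and $G$. Since $\E|G|\le\sqrt d$, the left-hand side of \eqref{eq:KLip} is at most $a+2b+11\sqrt d\,(6a+10b)\le112\sqrt d\,(a+b)$.

\emph{Part} (ii). For $\theta\le\theta_p$, the restoration $(\mathcal I_p(\mu,\nu),\nu)$ satisfies \eqref{eq:holder} by Lemma \ref{lem:proj}.

Conversely, let $\mathcal R$ satisfy \eqref{eq:holder}. The orthogonal projection of $\R^d$ onto $\R^2\times\{0\}$ preserves the convex order and does not increase $\W_p$. Restricting $\mathcal R$ to planar measures and projecting its values, we may assume $d=2$.

Fix $n$. For each integer $j\ge2$, apply Theorem \ref{thm:univ} with $P=F_n$ and $\epsilon=1/j$, and set
\[
r_j(x):=\Gamma\big(\mathcal R(\mu_x,\nu)\big),\qquad\|x\|_p\le j.
\]
Let $\|x\|_p,\|x'\|_p\le j/(L+2)$. The pair $(\mu_0,\nu)$ is ordered, so \eqref{eq:holder} gives
\[
\D_p\big((\mu_0,\nu),\mathcal R(\mu_x,\nu)\big)\le Lh\|x\|_p\le h/\epsilon.
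\]
Thus $\mathcal R(\mu_x,\nu)$, and likewise $\mathcal R(\mu_{x'},\nu)$, belongs to $\mathcal U$. The point of $F_n$ nearest to $x$ has norm at most $2\|x\|_p\le j$, so (a) gives $\V_p(\mu_x,\nu)\le h\dist_p(x,F_n)$. By (b), (c) and the homogeneity of $\omega_\theta$,
\[
\|r_j(x)-r_j(x')\|_p\le\big(1+\tfrac1j\big)L\,\omega_\theta\big(\|x-x'\|_p,\dist_p(x,F_n)\big),\qquad\dist_p(r_j(x),F_n)\le\tfrac1j.
\]
Moreover $r_j(x)=x$ if $x\in F_n$, because $\mathcal R$ then fixes $(\mu_x,\nu)$. By the Arzel\`a--Ascoli theorem, a subsequence of $(r_j)$ converges locally uniformly to a map $r$ as in Proposition \ref{prop:hadamard}. Therefore $L\ge c_p\,n^{(\theta-\theta_p)/\min(p,2)}$ for arbitrarily large $n$, which forces $\theta\le\theta_p$. For $p\ne2$ this excludes $\theta=1$.

We used \eqref{eq:holder} only for the pairs $(\mu_x,\nu)$. They have $O(n^2)$ atoms, and a dilation, which merely rescales $h$, brings them into the unit disc. As $(1-\theta_p)/\min(p,2)=|\frac1p-\frac12|$, this also proves \eqref{eq:atoms}.
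\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:K}]
It suffices to show that $\E\phi(X)\le\E\phi(Y+11S(U)G)$ for every Lipschitz convex function $\phi$. Both random vectors are centred, so we may subtract an affine function and assume $\phi\ge0=\phi(0)$. The function
\[
\Lambda(s):=\max\{|v|:v\in\partial\phi(x),\ |x|\le s\},\qquad s\ge0,
\]
is bounded and non-decreasing. For all $x,x'\in\R^d$,
\begin{equation}\label{eq:slope}
\phi(x)-\phi(x')\le\Lambda(|x|)\,|x-x'|\qquad\text{and}\qquad\phi(x)-\phi(x')\le\phi(x)\le\Lambda(|x|)\,|x|.
\end{equation}

\emph{Step 1}. We bound $\E\phi(X)-\E\phi(Y)$. Choose $X'$ with $\Law(X')\le_c\bar\nu$ and $\E|X-X'|=\V_1(\bar\mu,\bar\nu)$. Put $W:=|X|+2\E|Y|$, which has quantile function $g$. By monotonicity there is $c\ge0$ such that $\Lambda(g)\le c$ on $(0,u_0)$ and $\Lambda(g)\ge c$ on $(u_0,1)$. By \eqref{eq:slope} and \eqref{eq:S},
\begin{align*}
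\E\phi(X)-\E\phi(Y)&\le\E\big[\Lambda(W)\min(|X-X'|,W)\big]\\
&\le c\,\E|X-X'|+\E\big[(\Lambda(W)-c)^+\,W\big]=\int_{u_0}^1g(u)\Lambda(g(u))\,du.
\end{align*}

\emph{Step 2}. We show that the noise makes up for this amount. Let $s>0$, and pick $|x|\le s$ and $v\in\partial\phi(x)$ with $|v|=\Lambda(s)$. Then $\phi(w)\ge\langle v,w-x\rangle^+$ for all $w$. For $|y|\le s$ it follows that
\[
\E\phi(y+11sG)\ge s\Lambda(s)\,\E(11G_1-2)^+\ge s\Lambda(s)\Big(\frac{11}{\sqrt{2\pi}}-1\Big)\ge3s\Lambda(s)\ge\phi(y)+2s\Lambda(s).
\]
For $|y|>s$, Jensen's inequality gives $\E\phi(y+11sG)\ge\phi(y)$. If $s\ge2\E|Y|$, then $\mathbb P(|Y|\le s)\ge\frac12$, and therefore
\[
\E\phi(Y+11sG)-\E\phi(Y)\ge s\Lambda(s).
\]
This is also true for $s=0$, hence for $s=S(u)$ and every $u$. Integrating in $u$ and comparing with Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Let $s:=\W_p(\mu,\mu')$, which we may assume positive. After a dilation, $s+\V_p(\mu,\nu)=1$. Take a probability space carrying an optimal coupling $(X,X')$ of $\mu$ and $\mu'$ and an independent uniform variable. The set $C:=\{Y\in L^p:\Law(Y)\le_c\nu\}$ is closed and convex. Its distances to $X$ and $X'$ are $\V_p(\mu,\nu)$ and $\V_p(\mu',\nu)$. Hence the points $Y,Y'\in C$ nearest to $X,X'$ have laws $\mathcal I_p(\mu,\nu)$ and $\mathcal I_p(\mu',\nu)$. The residuals $V:=X-Y$ and $V':=X'-Y'$ lie in the unit ball of $L^p$.

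Write $J_p(v):=|v|^{p-2}v$ and $\Theta:=\E\langle J_p(V)-J_p(V'),V-V'\rangle$. Adding the first-order conditions $\E\langle J_p(V),Y'-Y\rangle\le0$ and $\E\langle J_p(V'),Y-Y'\rangle\le0$, we get
\[
\Theta\le s\,\|J_p(V)-J_p(V')\|_{L^q}.
\]
The standard inequality $\langle J_p(v)-J_p(v'),v-v'\rangle\ge c_p|v-v'|^2(|v|+|v'|)^{p-2}$, followed by H\"older's inequality if $p<2$, gives the first of the bounds
\[
\Theta\ge c_p\|V-V'\|_{L^p}^{\max(p,2)},\qquad\Theta\ge c_p\|J_p(V)-J_p(V')\|_{L^q}^{\max(q,2)}.
\]
The second is the same bound for the exponent $q$, since $J_q$ is the inverse of $J_p$ and $J_p(V),J_p(V')$ lie in the unit ball of $L^q$. We deduce $\Theta\le C_ps^{\min(p,2)}$, and then $\|V-V'\|_{L^p}\le C_ps^{\theta_p}$. As $s\le1$, it follows that $\|Y-Y'\|_{L^p}\le(1+C_p)s^{\theta_p}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hadamard}]
Applying \eqref{eq:r} with first argument in $F_n$ gives
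\begin{equation}\label{eq:near}
\|r(x)-x\|_p\le(L+1)\dist_p(x,F_n),\qquad x\in\R^n.
\end{equation}
Let $G$ and $G'$ be independent standard Gaussian vectors of $\R^n$ and of $F_n$. For $t>0$ put $Z:=G+tG'$, so that $\dist_p(Z,F_n)\le\|G\|_p$. We evaluate $\E\langle r(Z),G\rangle$ in two ways.

Let $\Pi$ be the orthogonal projection onto $F_n$. Since $r(Z)\in F_n$ and $\E[\Pi G\,|\,Z]=\Pi Z/(1+t^2)$,
\begin{equation}\label{eq:lower}
\E\langle r(Z),G\rangle=\E\langle r(Z),\Pi G\rangle=\frac n2+\frac{\E\langle r(Z)-Z,\Pi Z\rangle}{1+t^2}\xrightarrow[t\to\infty]{}\frac n2,
\end{equation}
where the limit follows from \eqref{eq:near}.

Next, let $(b_i)$ be an orthonormal basis of $\R^n$ with $\|b_i\|_p\le1$. The variable $G_i:=\langle G,b_i\rangle$ is centred and independent of $Z-G_ib_i$. Moreover $\langle x,b_i\rangle=\langle x,Ob_i\rangle$ for $x\in F_n$. Hence
\begin{align*}
\E\langle r(Z),G\rangle&=\sum_{i=1}^n\E\big[G_i\,\langle r(Z)-r(Z-G_ib_i),Ob_i\rangle\big]\\
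&\le L\sum_{i=1}^n\|Ob_i\|_q\,\|b_i\|_p^\theta\;\E\big[|G_i|^{1+\theta}(|G_i|+\|G\|_p)^{1-\theta}\big].
\end{align*}
By H\"older's inequality and $\E\|G\|_p^2\le C_pn^{2/p}$, the last expectation is at most $C_pn^{(1-\theta)/p}$. With \eqref{eq:lower} we obtain
\[
1\le C_p\,L\,n^{(1-\theta)/p}\max_i\|Ob_i\|_q\,\|b_i\|_p^\theta.
\]
If $p\le2$, take the canonical basis. Then $\|b_i\|_p=1$ and $\|Ob_i\|_q=n^{1/2-1/p}$, so $L\ge c_pn^{\theta/p-1/2}$. If $p>2$, take the columns of $O$. Then $\|b_i\|_p=n^{1/p-1/2}$ and $\|Ob_i\|_q=1$, so $L\ge c_pn^{\theta/2-1/p}$.
\end{proof}

\section{Proof of Theorem \ref{thm:univ} and Proposition \ref{prop:LP}}\label{sec:univ}

Both statements rest on the next proposition. It provides an ordered pair $(\sigma,\tau)$ which absorbs vertical displacements of additional atoms exactly when these displacements satisfy a prescribed linear system. We also need a lemma, which is where the assumption $p>1$ enters. We prove both after deriving their consequences. Let $e:=(0,1)$, and extend $\le_c$ to finite measures of equal mass.

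\begin{proposition}\label{prop:frame}
Let $A\in\R^{m\times N}$ and $B\in\R^{m\times k}$, where $k=0$ is allowed. Set $T:=N+k+3$, $K:=2N+m+4$ and $M:=10TK$. There exist finite measures $\sigma\le_c\tau$ on $\R^2$ with $O(TK)$ atoms, and points $z_1,\dots,z_N$ at distance at least $2$ from each other and from these atoms, such that the following holds.
\begin{enumerate}
\item[(i)] For every $\lambda\in\R_+^m$ with $B^\top\lambda=0$ there is a Lipschitz convex function $\phi$ with $\int\phi\,d\sigma=\int\phi\,d\tau$ which, for each $i$, is affine on the disc of radius $\frac12$ around $z_i$ and satisfies $\partial_2\phi(z_i)=(A^\top\lambda)_i$.
\item[(ii)] Let $\xi\in\R^N$ and $y\in\R^k$ satisfy $\sum_i\xi_i=0$ and $A\xi+By\le0$. Then, for all positive $w_i\ge4|\xi_i|$ and all $\kappa\ge M(\|\xi\|_1+\|y\|_1)$,
\begin{equation}\label{eq:order}
\kappa\sigma+\sum_{i=1}^Nw_i\,\delta_{z_i+(\xi_i/w_i)e}\ \le_c\ \kappa\tau+\sum_{i=1}^Nw_i\,\delta_{z_i}.
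\end{equation}
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:local}
Let $p\in(1,\infty)$, and let $\rho$ be a finitely supported probability measure on $\R^2$. Let $f$ be Lipschitz, and affine on the disc of radius $\frac14$ around each atom of $\rho$. If $\W_p(\alpha,\rho)\le r$ and $\W_p(\alpha',\rho)\le r$, then
\[
\Big|\int f\,d(\alpha-\alpha')\Big|\le\Big(\|\nabla f\|_{L^q(\rho)}+(16r)^{p-1}\Lip(f)\Big)\,\W_p(\alpha,\alpha').
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Write $P=\{x:A_0x\le b\}$. By Hoffman's theorem \cite{Ho}, there is a constant $C_0>0$ such that
\begin{equation}\label{eq:hoffman}
\dist_p(x,P)\le C_0\max_j\,(A_0x-b)_j^+,\qquad x\in\R^n.
\end{equation}
Apply Proposition \ref{prop:frame} with $k=0$, $N=2n+2$ and the block matrix $A=(A_0,-A_0,-b,b)$. Let $\phi_1,\dots,\phi_m$ be the functions given by (i) for the canonical basis vectors of $\R^m$. A stretch $(u_1,u_2)\mapsto(\ell u_1,u_2)$ with $\ell\ge1$ preserves all conclusions of the proposition and divides horizontal slopes by $\ell$. We may therefore assume that
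\begin{equation}\label{eq:flat}
|\partial_1\phi_j(z_i)|\le\zeta:=\frac{\epsilon^2}{2C_0n^{1/q}}\qquad\text{for all }i,j.
\end{equation}

\emph{Step 1}. We define the measures and check (a). For $0<c\le\epsilon/4$ and $\|x\|_p\le1/\epsilon$, take
\[
\xi:=c\,(x,-x,1,-1),\qquad w:=(1,\dots,1,4c,4c),\qquad\kappa:=cM(2n/\epsilon+2).
\]
Let $\mu_x$ and $\nu$ be the left- and right-hand sides of \eqref{eq:order}, divided by their common mass $Z=2n+O(c)$. Set $h:=c\,(2/Z)^{1/p}$.

The coupling of $\mu_x$ and $\mu_{x'}$ which only moves the atoms near $z_1,\dots,z_{2n}$, each one vertically, sends every atom of $\mu_x$ to a nearest atom of $\mu_{x'}$. It is therefore optimal, and $\W_p(\mu_x,\mu_{x'})=h\|x-x'\|_p$. Since $A\xi=2c(A_0x-b)$, part (ii) of the proposition shows that $\mu_x\le_c\nu$ for $x\in P$. The converse follows from part (i), which gives
\begin{equation}\label{eq:test}
\frac Z{2c}\int\phi_j\,d(\mu_x-\nu)=(A_0x-b)_j.
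\end{equation}

\emph{Step 2}. We define $\Gamma$ and check (b). The function $\chi(u):=\operatorname{sgn}(u_2)\min\big(|u_2|,(\frac12-|u|)^+\big)$ is $1$-Lipschitz. It equals $u_2$ for $|u|\le\frac14$ and vanishes for $|u|\ge\frac12$. For $1\le i\le n$ put
\[
\chi_i:=\chi(\cdot-z_i)-\chi(\cdot-z_{n+i}),\qquad\Gamma_i(\alpha,\beta):=\frac Z{2c}\int\chi_i\,d(\alpha-\beta).
\]
Then $\Gamma(\mu_x,\nu)=x$.

We now let $c\to0$, all other data being fixed. Then $h\to0$, while $\mu_0$ and $\nu$ converge in $\W_p$ to $\rho:=\frac1{2n}\sum_{i=1}^{2n}\delta_{z_i}$. Hence both components of every pair in $\mathcal U$ are uniformly close to $\rho$. Furthermore,
\[
\frac Z{2c}=\frac{(Z/2)^{1/q}}h=\frac{n^{1/q}+o(1)}h.
\]
For $f$ as in Lemma \ref{lem:local} and $(\alpha,\beta),(\alpha',\beta')\in\mathcal U$, we deduce that
\begin{equation}\label{eq:local}
\frac Z{2c}\Big|\int f\,d(\alpha-\beta)-\int f\,d(\alpha'-\beta')\Big|\le\frac{n^{1/q}\|\nabla f\|_{L^q(\rho)}+o(1)\Lip(f)}h\;\D_p\big((\alpha,\beta),(\alpha',\beta')\big),
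\end{equation}
where $o(1)$ depends neither on $f$ nor on the pairs. If $\|a\|_q=1$, the function $f=\sum_ia_i\chi_i$ is $1$-Lipschitz and $\|\nabla f\|_{L^q(\rho)}=n^{-1/q}$. Taking the supremum over $a$ in \eqref{eq:local} proves (b) for small $c$.

\emph{Step 3}. We check (c). The function $f_j:=\phi_j-\sum_i(A_0)_{ji}\chi_i$ does not depend on $c$, and its vertical slope vanishes at $z_1,\dots,z_{2n}$. Hence $\|\nabla f_j\|_{L^q(\rho)}\le\zeta$ by \eqref{eq:flat}. By \eqref{eq:test}, $\frac Z{2c}\int f_j\,d(\mu_0-\nu)=-b_j$. Let $(\alpha,\beta)\in\mathcal U$ be ordered. Using \eqref{eq:local} with $(\alpha',\beta')=(\mu_0,\nu)$, we find
\begin{align*}
0\ge\frac Z{2c}\int\phi_j\,d(\alpha-\beta)&=\big(A_0\Gamma(\alpha,\beta)\big)_j+\frac Z{2c}\int f_j\,d(\alpha-\beta)\\
&\ge\big(A_0\Gamma(\alpha,\beta)-b\big)_j-\frac{n^{1/q}\zeta+o(1)}\epsilon.
\end{align*}
By \eqref{eq:hoffman}, $\dist_p(\Gamma(\alpha,\beta),P)\le\epsilon/2+o(1)$. This proves (c) for small $c$.
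\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LP}]
Let $H_0$ be the maximum of $1$ and the absolute values of the entries of $B$ and $b$. If $By\le b$ is solvable, then Cramer's rule, applied to the equations of a minimal face, provides a solution with $\|y\|_1\le k(kH_0)^k$. In Proposition \ref{prop:frame} take
\[
N=2,\quad A=(-b,0),\quad\xi=(1,-1),\quad w=(4,4),\quad\kappa=M\big(2+k(kH_0)^k\big),
\]
and let $\mu,\nu$ be the two sides of \eqref{eq:order}, normalised. If the system is solvable, then $\mu\le_c\nu$ by (ii). If $\mu\le_c\nu$, then (i) gives $\langle b,\lambda\rangle\ge0$ for all $\lambda\ge0$ with $B^\top\lambda=0$, and the system is solvable by Farkas' lemma. Finally $TK=(k+5)(m+8)$, and the formulas in Step 1 of the proof of Proposition \ref{prop:frame} below produce $\sigma,\tau,z_1,z_2$ in $O(TK)$ operations on numbers of polynomial length.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
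Take $X_0\sim\rho$, $X\sim\alpha$ and $X'\sim\alpha'$ such that $(X_0,X)$ and $(X,X')$ are optimal couplings. Then $\|X-X_0\|_{L^p}\le r$ and $\|X'-X_0\|_{L^p}\le3r$. By Markov's inequality, the event $\Omega_0:=\{\max(|X-X_0|,|X'-X_0|)\ge\frac14\}$ has probability at most $(16r)^p$. Since
\[
|f(X)-f(X')|\le\big(|\nabla f(X_0)|+\Lip(f)\,\mathbf 1_{\Omega_0}\big)\,|X-X'|,
\]
the claim follows from H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frame}]
We cut a rectangle into trapezoids by horizontal lines and by $K$ disjoint broken lines running from bottom to top. If a convex function is affine on each trapezoid, its horizontal slope jumps by a constant $s_l\ge0$ across the $l$-th broken line. If it is also affine on both vertical sides of the rectangle, then each horizontal strip imposes a linear equation on $s$. The coefficients of this equation are the slopes of the broken lines, which we are free to choose.

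\emph{Step 1}. Construction. For $s\in\R^K$ write
\[
\Sigma_i(s):=\sum_{j=1}^i(s_{2j}-s_{2j+1})\quad(1\le i\le N+1),\qquad\lambda(s):=(s_{2N+4},\dots,s_{K-1})\in\R^m.
\]
Define linear forms $\Psi_1,\dots,\Psi_T$ by $\Psi_1:=\Sigma_{N+1}$, $\Psi_2:=0$, $\Psi_3:=0$ and
\[
\Psi_{3+i}(s):=\Sigma_i(s)-(A^\top\lambda(s))_i\quad(1\le i\le N),\qquad\Psi_{3+N+j}(s):=(B^\top\lambda(s))_j\quad(1\le j\le k).
\]
None of them involves $s_1$ or $s_K$. Let $E$ be the $T\times K$ matrix given by
\begin{equation}\label{eq:E}
(Es)_t=(t-1)(s_1-s_K)+\Psi_t(s).
\end{equation}
Put $H:=\max_{t,l}|E_{t,l}|\ge1$, and set $E_{t,0}:=0$ and $E_{t,K+1}:=0$.

For $0\le l\le K+1$, let $\gamma_l\colon\R\to\R$ be the continuous function with $\gamma_l(0)=8THl$ which has slope $-E_{t,l}$ on $[t-1,t]$ for $1\le t\le T$, and is affine on $(-\infty,1]$ and on $[T-1,\infty)$. On $[0,T]$ we have $|\gamma_l-8THl|\le TH$, hence $\gamma_{l+1}-\gamma_l\ge6TH$. We call \emph{cells} the trapezoids
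\[
Q_{t,l}:=\{u\in\R^2:t-1\le u_2\le t,\ \gamma_l(u_2)\le u_1\le\gamma_{l+1}(u_2)\},\qquad1\le t\le T,\quad0\le l\le K,
\]
together with the two segments $Q_-:=\{0\}\times[0,T]$ and $Q_+:=\{8TH(K+1)\}\times[0,T]$. For a cell $Q$, let $V_Q$ be the set of its four or two vertices, and let $c_Q$ be their average. Set
\[
\sigma:=\sum_Q|V_Q|\,\delta_{c_Q},\qquad\tau:=\sum_Q\sum_{v\in V_Q}\delta_v,\qquad z_i:=\Big(\big(8(2i+1)+2\big)TH,\ \tfrac12\Big).
\]
Jensen's inequality gives $\sigma\le_c\tau$. The abscissa of every atom, divided by $TH$, lies in $[8l-1,8l+1]$ or in $[8l+3,8l+5]$ for some integer $l$. Since $TH\ge2$, the points $z_i$ are separated as required. The disc of radius $\frac12$ around $z_i$ is contained in $Q_{1,2i+1}$.

\emph{Step 2}. Proof of (i). Choose $s\in\R_+^K$ such that $\lambda(s)=\lambda$, $\Sigma_i(s)=(A^\top\lambda)_i$ for $i\le N$, $\Sigma_{N+1}(s)=0$ and $s_1=s_K=2H\sum_{1<j<K}s_j$. Then $Es=0$. Define
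\[
f_l(u):=\sum_{j=1}^ls_j\big(u_1-\gamma_j(u_2)\big)\quad(0\le l\le K),\qquad\phi:=\max_{0\le l\le K}f_l.
\]
For $t-1<u_2<t$ we have $\partial_2f_l(u)=\sum_{j\le l}E_{t,j}s_j$. In particular $f_0=0$ and $f_K$ are affine. For $1\le l<K$, this slope jumps at height $t\in\{1,\dots,T-1\}$ by
\[
s_1+\sum_{j=2}^l(E_{t+1,j}-E_{t,j})s_j\ge0.
\]
Hence every $f_l$ is convex and Lipschitz, and so is $\phi$.

On $Q_{t,l}$, the quantity $u_1-\gamma_j(u_2)$ is non-negative for $j\le l$ and non-positive for $j>l$, so that $\phi=f_l$ there. Thus $\phi$ is affine on every trapezoid. It is also affine on $Q_-$ and $Q_+$, where it equals $f_0$ and $f_K$. It follows that $\int\phi\,d\sigma=\int\phi\,d\tau$. Finally,
\[
\partial_2\phi(z_i)=\sum_{j\le2i+1}E_{1,j}s_j=\Sigma_i(s)=(A^\top\lambda)_i.
\]

\emph{Step 3}. A quantitative converse. Let $\phi\colon\R^2\to\R$ be any convex function, and put $\Delta:=\int\phi\,d(\tau-\sigma)$. For each cell $Q$, let $\ell_Q\le\phi$ be an affine function with $\ell_Q(c_Q)=\phi(c_Q)$. Set $\Delta_Q:=\sum_{v\in V_Q}(\phi-\ell_Q)(v)$. Then $\sum_Q\Delta_Q=\Delta$, and $0\le\phi-\ell_Q\le\Delta_Q$ on $Q$ by convexity. For distinct cells $Q$ and $Q'$, the function $\ell_Q-\ell_{Q'}$ therefore takes its values in $[-\Delta_Q,\Delta_{Q'}]$ on $Q\cap Q'$, and
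\begin{equation}\label{eq:edge}
|\langle\nabla\ell_Q-\nabla\ell_{Q'},u-u'\rangle|\le\Delta,\qquad u,u'\in Q\cap Q'.
\end{equation}

Write $\nabla\ell_{Q_{t,l}}=(a_{t,l},v_{t,l})$, and $s_{t,l}:=a_{t,l}-a_{t,l-1}$ for $1\le l\le K$. The points $c_{Q_{t,l-1}}$ and $c_{Q_{t,l}}$ have the same height, so $s_{t,l}\ge0$ by monotonicity of the subdifferential. Let $s:=(s_{1,l})_{1\le l\le K}\in\R_+^K$. We apply \eqref{eq:edge} to three kinds of edges.

Horizontal edges have length at least $6TH$. Hence $|a_{t+1,l}-a_{t,l}|\le\Delta/(6TH)$, and so $|s_{t,l}-s_l|\le\Delta/H$ for all $t$ and $l$.

The endpoints of the edge between $Q_{t,l-1}$ and $Q_{t,l}$ differ by $(-E_{t,l},1)$. Hence $|v_{t,l}-v_{t,l-1}-E_{t,l}s_{t,l}|\le\Delta$. Replacing $s_{t,l}$ by $s_l$ and summing, we get
\begin{equation}\label{eq:sum}
\Big|v_{t,l}-v_{t,0}-\sum_{j=1}^lE_{t,j}s_j\Big|\le2K\Delta.
\end{equation}

The cells $Q_{t,0}$ and $Q_-$ share a vertical segment of length one, and so do $Q_{t,K}$ and $Q_+$. With $v_\pm:=\partial_2\ell_{Q_\pm}$, this gives $|v_{t,0}-v_-|\le\Delta$ and $|v_{t,K}-v_+|\le\Delta$.

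Taking $l=K$ in \eqref{eq:sum}, we conclude that $|(Es)_t-(v_+-v_-)|\le3K\Delta$ for every $t$. Any two coordinates of $Es$ thus differ by at most $6K\Delta$. Since $\Psi_2=\Psi_3=0$, equation \eqref{eq:E} can be rewritten as
\[
\Psi_t(s)=(Es)_t-(Es)_2-(t-2)\big((Es)_3-(Es)_2\big),
\]
whence $|\Psi_t(s)|\le6TK\Delta$. Let $\lambda:=\lambda(s)\ge0$. Using also \eqref{eq:sum} with $t=1$ and $l=2i+1$, we arrive at
\begin{equation}\label{eq:approx}
|(B^\top\lambda)_j|\le6TK\Delta,\qquad\big|v_{1,2i+1}-v_{1,0}-(A^\top\lambda)_i\big|\le(6T+2)K\Delta
\end{equation}
for all $j\le k$ and $i\le N$.

\emph{Step 4}. Proof of (ii). We keep the notation of Step 3. On the segment $z_i+[-\frac12,\frac12]e$, the convex function $\phi-\ell_{Q_{1,2i+1}}$ takes its values in $[0,\Delta]$. It is therefore $4\Delta$-Lipschitz on $z_i+[-\frac14,\frac14]e$. As $|\xi_i|/w_i\le\frac14$ and $(6T+2)K+4\le M$, the second bound in \eqref{eq:approx} yields
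\[
w_i\Big(\phi\big(z_i+\tfrac{\xi_i}{w_i}e\big)-\phi(z_i)\Big)\le\xi_i\big(v_{1,0}+(A^\top\lambda)_i\big)+M\Delta|\xi_i|.
\]
We sum over $i$. Using $\sum_i\xi_i=0$, then $A\xi\le-By$ and $\lambda\ge0$, and finally the first bound in \eqref{eq:approx}, we obtain
\begin{align*}
\sum_{i=1}^Nw_i\Big(\phi\big(z_i+\tfrac{\xi_i}{w_i}e\big)-\phi(z_i)\Big)&\le\langle A\xi,\lambda\rangle+M\Delta\|\xi\|_1\le-\langle y,B^\top\lambda\rangle+M\Delta\|\xi\|_1\\
&\le M\Delta\big(\|y\|_1+\|\xi\|_1\big)\le\kappa\int\phi\,d(\tau-\sigma).
\end{align*}
Since $\phi$ is an arbitrary convex function, this is \eqref{eq:order}.
\end{proof}

\end{document}
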